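\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ls}{\ell_\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computational scaling laws in hierarchical multi-index models\\ with arbitrary Lipschitz links}
\author{Claude}
\date{Autonomous unpublished manuscript}

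\begin{document}
\maketitle

\begin{abstract}
We determine the scaling law of efficient learning for hierarchical multi-index targets $\sum_k a_kg(\ip{w_k}{x})$ with $a_k\asymp k^{-\gamma}$, $\gamma>1/2$, from $n=\alpha d$ noisy Gaussian samples. For every nonlinear Lipschitz link of generative exponent at most two, the prediction error decays as $\alpha^{-(2\gamma-1)/\theta}$, where $\theta$ is given explicitly by the cumulants of the shifted link. A target-agnostic spectral algorithm attains this exponent, and no polynomial estimator of degree up to a constant multiple of $d$ improves on it. For $\tanh$, erf and the logistic function, $\theta=2\gamma+1$. This value is neither the Bayes-optimal one nor the one suggested by the noise sensitivity exponent. The computational and Bayes exponents agree if and only if the second Hermite coefficient of $g$ is non-zero. When they differ, the power law ends in an abrupt drop of the error, by a power of the number of features.
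\end{abstract}

\section{Introduction}
The test error of a neural network often decreases as a power of the sample size \citep{kaplan}. One explanation is that the target consists of many features of decreasing strength, which are acquired one after another. The exponent is then fixed by a single question: \emph{how many samples does an efficient learner need to acquire the $k$-th feature?}

\citet{source} study this question for hierarchical multi-index models, where the $k$-th feature has amplitude $k^{-\gamma}$ and there are $n=\alpha d$ samples in dimension $d$. For even links with a non-zero second Hermite coefficient, they show that feature $k$ appears at $\alpha\asymp k^{2\gamma}$, both for the Bayes estimator and for a spectral method. For other even links, approximate message passing (AMP) needs $\alpha\asymp k^{2\gamma\beta_\star}$, where $\beta_\star$ is the noise sensitivity exponent (NSE). They suggest that this reflects a statistical-to-computational gap in the exponent itself.

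Parity is essential to that analysis, because it reduces each feature to a noisy single-index problem. It also excludes the classical sigmoidal activations, and for these the reduction gives the wrong answer. A lone $\tanh$ neuron of amplitude $k^{-\gamma}$ is found by linear regression at $\alpha\asymp k^{2\gamma}$. The NSE of $\tanh$ is $2$, which suggests $k^{4\gamma}$. We show that the threshold inside the hierarchy is $k^{2\gamma+1}$. Our \textbf{main contributions} are:
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item[(i)] \textbf{The scaling exponent of a general link.} We obtain the computational learning curve for the prediction error with no symmetry assumption on the link (Theorem~\ref{thm:main}). The upper and lower bounds match up to constants, except that logarithms are lost at no more than one value of $\gamma$ per link. The exponents of \citet{source} are the special case of even links.

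\item[(ii)] \textbf{A lower bound at degree linear in the dimension.} No polynomial estimator of degree at most $c(\alpha)d$ beats this curve (Theorem~\ref{thm:lower}). Within this class, the suggested gap in the exponent is therefore real, and it occurs exactly when the second Hermite coefficient vanishes.

\item[(iii)] \textbf{A matching agnostic algorithm.} A cascade of spectral methods attains the curve (Theorem~\ref{thm:upper}). Each stage removes the known features from a linear statistic, and uses what remains to expose the next ones.

\item[(iv)] \textbf{Emergence without symmetry.} A linear component gives non-zero overlaps at every $\alpha>0$, so there is no weak-recovery transition. Nevertheless, the squared correlation of a low-degree statistic with feature $k$ stays $O(1/k)$ until $\alpha\asymp k^\theta$. When the last of the $m$ features emerges, the error falls by a factor $m^{\theta-2\gamma}$ while the sample size grows by a constant factor.
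\end{itemize}

\paragraph{Further related works ---}
Scaling laws for one-pass SGD on these targets were proved by \citet{ren} for even links and by \citet{benarous} for quadratic ones. For links with no second Hermite coefficient, including odd ones, \citet{nguyen} derive the Bayes-optimal curve at extensive width by a heuristic cavity argument. The NSE was introduced by \citet{nse}, who relate it to specialization in committee machines with equal weights; see also \citet{schwarze,aubin}. There, permutation symmetry confines the linear information to one direction. Here the weights are all distinct, and the learner must pass through an unbounded number of scales.

Low-degree lower bounds for index models \citep{damian24,damian25,harmonic} go through a detection problem. For non-even links detection is typically easy, so we bound the estimation error directly, in the framework of \citet{schramm,sohn}. In place of their combinatorial expansions, we use a recursion that comes from rotational invariance.

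Our algorithm builds on two known ideas. The Hessian of a log-characteristic function separates independent components \citep{yeredor,goyal}. A direction obtained from low-order statistics can unlock higher-order ones, as in tensor PCA with side information \citep{montanari} and in staircase learning \citep{abbe,troiani,renlee}. What we add is a way to regenerate such a direction at every scale without losing the rate.

\section{Setting}
\begin{definition}[Hierarchical multi-index data]
Let $w_1,\dots,w_m$ be a uniformly random orthonormal family in $\R^d$, with $m\le d/2$. We observe $n=\alpha d$ independent samples $(x_\mu,y_\mu)$ of
\[
y=f_\star(x)+\sqrt\Delta\,\xi,\qquad f_\star(x)=\sum_{k=1}^m a_k\,g(\ip{w_k}{x}),\qquad x\sim\cN(0,I_d),\quad \xi\sim\cN(0,1),
\]
where $\Delta>0$. For some $\gamma>1/2$ and $c_a>0$, the weights satisfy
\[
c_ak^{-\gamma}\le a_k\le k^{-\gamma},\qquad a_k-a_{k+1}\ge c_ak^{-\gamma-1}.
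\]
The risk of a predictor is $R(\hat f)=\E(\hat f(x)-f_\star(x))^2$, averaged over the directions, the data and a fresh input.
\end{definition}
The main example is $a_k=k^{-\gamma}$. We write $g_\ell=\E[g(z)\He_\ell(z)]$, with $z\sim\cN(0,1)$, for the Hermite coefficients of $g$, and $\He_N(x)$ for the Hermite tensor of a vector $x$. The constants $c,C>0$ may change from line to line. They depend only on $g,\gamma,\Delta,c_a$ and the two tuning constants of the algorithm, and never on $d,m,\alpha$.

\begin{definition}[Cumulant exponents]
Let $\kappa_\beta(u)$ be the $\beta$-th cumulant of $g(z+u)$. For $\ell\ge1$, set
\[
\beta_\ell=\min\{\beta\ge1:\ \kappa_\beta^{(\ell)}(0)\ne0\}\in\mathbb N\cup\{\infty\}.
\]
\end{definition}
\begin{assumption}\label{ass}
The link $g$ is Lipschitz, centered and not linear, and $\min(\beta_1,\beta_2)<\infty$.
\end{assumption}
This assumption is in force throughout. We record three facts.
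\begin{itemize}
\item Since $\kappa_1^{(\ell)}(0)=g_\ell$, we have $\beta_\ell=1$ if and only if $g_\ell\ne0$. In particular $\ls:=\min\{\ell\ge2:\beta_\ell=1\}$ is finite.
\item The condition $\min(\beta_1,\beta_2)<\infty$ says that some power of $g$ has a non-zero first or second Hermite coefficient. Equivalently, the generative exponent of \citet{damian24} is at most two.
\item If $g$ is even, then $\beta_1=\infty$ and $\beta_2$ equals the NSE, $\beta_\star=\min\{\beta:\E[g^\beta(z)\He_2(z)]\neq0\}$.
\end{itemize}

\begin{definition}[Emergence exponent]
Set $\theta=\min_{\ell\ge2}\theta_\ell$, where $\theta_2=2\gamma\beta_2$ and
\[
\theta_\ell=\max\Big\{2\gamma\beta_\ell+\ell-2,\ \ 2\gamma\,\frac{\beta_\ell+(\ell-2)\beta_1}{\ell-1}\Big\},\qquad \ell\ge3.
\]
Set $\nu=\max(1,2\gamma\beta_1-\theta)$ if $\beta_1<\infty$, and $\nu=\theta$ otherwise. We call $\gamma$ \emph{critical} if $2\gamma\beta_1=\theta+1$.
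\end{definition}
When $\beta_1$ and $\beta_\ell$ are finite, $\theta_\ell$ is the fixed point of the non-increasing map $t\mapsto2\gamma\beta_\ell+(\ell-2)\max(1,2\gamma\beta_1-t)$. It follows that, in all cases,
\begin{equation}\label{eq:theta}
\theta=\min_{\ell\ge2}\{2\gamma\beta_\ell+(\ell-2)\nu\},
\end{equation}
and the minimum is attained at some $\ell\le\ls$. A critical $\gamma$ solves $\min_\ell\{2\gamma(\beta_\ell-\beta_1)+\ell-1\}=0$, where only indices with $\beta_\ell<\beta_1$ can contribute. So each link has at most one critical value, and it has none if $g_1\ne0$, if $g_2\neq0$, or if $g$ is even.

\begin{definition}[Degree of an estimator]\label{def:degree}
A statistic with values in a Hilbert space has \emph{degree at most $D$} if it is a finite sum of terms $h(y_I)\,M(x_I)\,e$. Here $I\subset[n]$ has at most $D$ elements, $h$ is measurable with polynomial growth, $M$ is a monomial of degree at most $D$, and $e$ is a fixed vector. Predictors are statistics with values in $L^2(\cN(0,I_d))$. We write $\|f\|_2^2=\E\|f\|^2$.
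\end{definition}
Such estimators may depend on $g$, the weights and $\Delta$, and may preprocess the labels. They include $D/2$ power iterations on $\sum_\mu\cT(y_\mu)x_\mu x_\mu^\top$. Failure at degree $D$ is commonly read as evidence that time $e^{\tilde\Omega(D)}$ is needed \citep{wein}.

\section{Main results}
We first state the learning curve and compare it with the Bayes risk. We then give the two non-asymptotic results behind it.

\subsection{Optimal computational rates}
Define
\begin{equation}\label{eq:rate}
R_{\rm comp}(\alpha,m)=\begin{cases}\alpha^{-(2\gamma-1)/\theta},&\alpha\le c\,m^\theta,\\ m/\alpha,&\alpha\ge C\,m^\theta.\end{cases}
\end{equation}

\begin{theorem}[Computational scaling law]\label{thm:main}
For every $\alpha\ge C$ there is $d_0(\alpha)$ such that the following holds for all $d\ge d_0(\alpha)$ and all $m\le d/2$ in either regime of \eqref{eq:rate}.
\begin{enumerate}[label=(\alph*)]
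\item Every predictor of degree at most $c\,\alpha^{-2\nu/\theta}d$ has risk at least $c\,R_{\rm comp}(\alpha,m)$.
\item An algorithm that is not given $g$, the weights or $m$ has risk at most $C\,R_{\rm comp}(\alpha,m)$. It runs in time $O_\alpha(d^3)$.
\end{enumerate}
If $\gamma$ is critical, (b) holds with $\alpha$ replaced by $\alpha/\log^C\alpha$ in \eqref{eq:rate}.
\end{theorem}

The table lists some values of $\theta$. Activations are understood to be centered.
\begin{center}
\begin{tabular}{lll}
\toprule
Link & Cumulant exponents & $\theta$\\
\midrule
$g_2\ne0$ (ReLU, GELU, $|z|$) & $\beta_2=1$ & $2\gamma$\\
even & $\beta_1=\infty$, $\beta_2=\beta_\star$ & $2\gamma\beta_\star$\\
$\tanh$, erf, logistic, $\sin$ & $\beta_1=\beta_3=1<\beta_2$ & $2\gamma+1$\\
$g_2=g_3=0$, otherwise generic & $(\beta_1,\dots,\beta_4)=(1,2,2,1)$ & $\min(4\gamma,\,2\gamma+2)$\\
$g_1=g_2=0$, otherwise generic & $(\beta_1,\beta_2,\beta_3)=(2,2,1)$ & $\max(2\gamma+1,\,3\gamma)$\\
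\bottomrule
\end{tabular}
\end{center}

For comparison we need the Bayes risk $R_{\rm Bayes}=\inf_{\hat f}R(\hat f)$. The next bound follows from standard arguments. Its exponent is the one found by \citet{source} for feature recovery, and predicted by \citet{nguyen} for the risk.

\begin{proposition}\label{prop:bayes}
For $\alpha\ge C$,
\[
c\,\frac{\min(m,\alpha^{1/(2\gamma)})}{\alpha}\le R_{\rm Bayes}\le C\,\frac{\min(m,\alpha^{1/(2\gamma)})}{\alpha}\log^2\alpha .
\]
\end{proposition}

If $g_2\ne0$, then $\theta=2\gamma$ and the two exponents agree. If $g_2=0$, then $\theta\ge2\gamma+1$ and they differ. For a wide $\tanh$ target with $a_k=1/k$, the Bayes risk decays as $\alpha^{-1/2}$ up to logarithms, and the computational rate is $\alpha^{-1/3}$. The gap closes abruptly: between $\alpha=cm^\theta$ and $\alpha=Cm^\theta$, the rate \eqref{eq:rate} falls from order $m^{1-2\gamma}$ to order $m^{1-\theta}$.

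\begin{remark}[Heuristic origin of $\theta$]
Suppose the first $K$ features are known. The next $K$ features contribute a vector $\sum_ka_k^{\beta_1}w_k$ to a linear statistic whose noise has norm $\alpha^{-1/2}$. We call this vector the \emph{seed}. After normalization, its squared overlap with each of these features is
\[
q\asymp\min\big(K^{-1},\ \alpha K^{-2\gamma\beta_1}\big).
\]
The first term arises because $K$ features share one vector, and the second comes from the noise. Contract the order-$\ell$ tensor $\sum_ka_k^{\beta_\ell}w_k^{\otimes\ell}$ with $\ell-2$ copies of the seed. The resulting matrix has outliers once $\alpha K^{-2\gamma\beta_\ell}q^{\ell-2}\gtrsim1$, that is, once $\alpha\gtrsim K^{\theta_\ell}$.
\end{remark}

\subsection{Limits of polynomial estimators}
\begin{theorem}\label{thm:lower}
Let $K\ge C$ be an integer with $2K\le m$. Assume $\alpha\le cK^\theta$ and $1\le D\le cK^{-2\nu}d$.
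\begin{enumerate}[label=(\alph*)]
\item For $K<k\le2K$ and $p\le\ls$, every $(\R^d)^{\otimes p}$-valued statistic $f$ of degree at most $D$ satisfies
\[
|\E\ip{f}{w_k^{\otimes p}}|\le(C/K)^{p/2}\,\|f\|_2 .
\]
\item Every predictor of degree at most $D$ has risk at least $cK^{1-2\gamma}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}. It keeps $K$ features hidden at the same time. This is necessary, because a $\tanh$ feature becomes easy once all the others are revealed.

\subsection{An agnostic spectral cascade}
Fix an integer $L\ge\ls$ and a sufficiently small $\delta>0$, in terms of $g,\gamma,\Delta,L$. These are the only tuning constants. A \emph{probe} is a vector $v\in\R^d$ with $\|v\|\le\delta$. It defines a bounded preprocessing $\cT_v=\exp(i\delta y+i\ip vx)$. Set
\begin{equation}\label{eq:bM}
b=\frac{\E[\cT_0x]}{\E\cT_0},\qquad
M_v=\frac{\E[\cT_v(xx^\top-I)]}{\E\cT_v}-\frac{\E[\cT_vx]\,\E[\cT_vx]^\top}{(\E\cT_v)^2},
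\end{equation}
where the expectation is over one sample. Round $j$ of the algorithm produces a finite list $\cP_j$ of probes, with weights $\pi_v$ that sum to one. The earlier rounds define an operator on families $u=(u_v)$ of vectors in $\mathbb C^d$:
\[
A_tu=\sum_{j<t}\sum_{v\in\cP_j}\sqrt{\varpi_{j,t}\,\pi_v}\;M_vu_v,\qquad \varpi_{j,t}=(1+\min(j,t-j))^{-2}.
\]
In particular $A_0=0$. A hat means that the expectations in \eqref{eq:bM} are replaced by averages over a batch. Let $T=\lfloor\log_2(\alpha/5)\rfloor$ and $\tau_t=C_02^{-t/2}$, where $C_0$ is a large absolute constant.

\begin{definition}[Spectral cascade]\label{def:alg}
For $t=0,\dots,T-1$:
\begin{enumerate}[itemsep=1pt]
\item From $2^td$ fresh samples compute $\hat b$ and $\hat A_t$. Let $u$ minimize $\|\hat b-\hat A_tu\|^2+\tau_t^2\|u\|^2$.
\item From $2^td$ further samples compute a second estimate $\hat A_t'$. Set $r=\hat b-\hat A'_tu$.
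\item Let $s_1,s_2,\dots$ be the non-zero real and imaginary parts of $r$ and of the vectors $\tau_tu_v$. The list $\cP_t$ consists of the probes $(\delta j/L)\,s_i/\|s_i\|$ for $j\in[L]$, with weights proportional to $\|s_i\|^2$.
\end{enumerate}
Finally, compute $\hat A_T$ from $2^Td$ fresh samples. Keep its left singular vectors with singular value above $2\tau_T$, at most $\alpha$ of them. Output the span $\hat V$ of their real and imaginary parts.
\end{definition}
There are fewer than $(2L+1)^T\le\alpha^C$ probes in total, so the running time is polynomial in $n$ and $d$ jointly. Let $\Pi^\perp$ be the projector onto $\hat V^\perp$.

\begin{theorem}\label{thm:upper}
Let $C\le\alpha\le d^{\,c}$. For any orthonormal $w_1,\dots,w_m$, with probability at least $1-e^{-c\sqrt d}$, we have $\dim\hat V\le C\alpha^{1/(2\gamma)}$ and
\begin{align}
\|\Pi^\perp h\|^2&\le C\,(k^\theta/\alpha)^{1/2}\,\|h\|^2&&\text{for all $k\le m$ and $h\in{\rm span}(w_1,\dots,w_k)$},\label{eq:up1}\\
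\|\Pi^\perp\nabla f_\star(x)\|^2&\le C\,\alpha^{-(2\gamma-1)/\theta}&&\text{for almost every $x$}.\label{eq:up2}
\end{align}
If $\gamma$ is critical, \eqref{eq:up1} and \eqref{eq:up2} hold with $\alpha/\log^C\alpha$ in place of $\alpha$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The predictor of Theorem~\ref{thm:main} is a polynomial regression on an enlargement of $\hat V$; see Appendix~\ref{app:main}.

\section{Conclusion and limitations}
The computational scaling exponent of a hierarchical multi-index model is determined by finitely many integers $\beta_1,\dots,\beta_{\ls}$ attached to the link. For even links, the features are learned separately and only the NSE matters. In general, the unlearned features share a common seed, and its dilution among them can set the rate. For sigmoidal activations this costs a factor $k$ in the sample complexity of feature $k$.

The lower bound is unconditional for the estimators of Definition~\ref{def:degree}. For other efficient algorithms it is evidence, not a proof. The cost of our final regression is polynomial in $d$ but not in $\alpha$. For this reason Theorem~\ref{thm:main} takes $d$ large at fixed $\alpha$, as \citet{source} do, while Theorems~\ref{thm:lower} and~\ref{thm:upper} let $\alpha$ grow as a power of $d$. We do not treat $\gamma\le1/2$, vanishing noise, or links of superlinear growth. Whether gradient descent on a two-layer network attains $\theta$ remains open.

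\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We reveal all features outside one block, together with the seeds inside it. We then bound the derivatives of the likelihood in the hidden directions. An induction on the degree converts this into a bound on correlations. Throughout, $K$ is large. We use Gaussian hypercontractivity: $\|Q\|_{L^4}\le3^{N/2}\|Q\|_{L^2}$ for a polynomial $Q$ of degree $N$.

\subsection{Reduction to one block}
Condition on $w_j$ and on $\ip{w_j}{x_\mu}$ for all $\mu$ and all $j\notin(K,2K]$, and subtract these features from the labels. Relabel the remaining ones by $l\in[K]$, so that $a_l\asymp K^{-\gamma}$. The label is now
\[
y=F(z)+\sqrt\Delta\,\xi,\qquad F(z)=\sum_{l\le K}a_lg(z_l),\qquad z_l=\ip{w_l}x .
\]
The function $F$ is centered and $\varepsilon$-Lipschitz, with $\varepsilon=CK^{1/2-\gamma}$. Put $S=\lceil(\theta+\nu)/(2\gamma-1)\rceil$, so that $\varepsilon^S\le CK^{-(\theta+\nu)/2}$.

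Define an orthogonal projector $P$ on $\R^K$ as follows.
\begin{itemize}[itemsep=1pt]
\item If $2\gamma\beta_1<\theta+1$, let $P$ project onto the span of the vectors $a^\beta=(a_l^\beta)_l$ for $0\le\beta\le S$. Here $\nu=1$.
\item Otherwise let $P=0$. Here $2\gamma\beta_1\ge\theta+\nu$.
\end{itemize}
Put $U=I-P$. In both cases,
\begin{equation}\label{eq:lev}
\bar q:=\max_lP_{ll}\le CK^{-\nu},\qquad \max_k\sum_l|U_{kl}|\le C.
\end{equation}
To see this in the first case, write a vector in the range of $P$ as $h_l=Q(K^\gamma a_l)$ with $\deg Q\le S$. The points $K^\gamma a_l\in[0,1]$ are monotone with gaps at least $c/K$. They therefore contain $\lfloor K/(S+1)\rfloor$ disjoint groups of $S+1$ points at mutual distance at least $c$. Lagrange interpolation on each group, followed by a sum over groups, gives $\sup_{[0,1]}Q^2\le C\|h\|^2/K$. Thus $P_{ll}=\max_hh_l^2/\|h\|^2\le C/K$. The second bound follows from $|P_{kl}|\le\bar q$.

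Condition also on the vectors $\bar w_l=\sum_jP_{lj}w_j$. Let $H$ be the orthogonal complement of all revealed vectors, and let $d'=\dim H\ge d/2$. The hidden vectors $v_l=w_l-\bar w_l$ lie in $H$ and have Gram matrix $U$. Their joint law is invariant under rotations of $H$. Let $V$ be the matrix with rows $v_l$. For a word $\mathbf k\in[K]^N$, write $|\mathbf k|=N$ and $v_{\mathbf k}=v_{k_1}\otimes\dots\otimes v_{k_N}$.

From now on $x$ denotes the component of the input in $H$. A sample is $\omega=(Y,x)$, where $Y=(y,\bar z)$ and $\bar z=Pz$ is observed. Let $\de Y$ be the product of Lebesgue measure and $\cN(0,P)$, and let $\de\omega$ be the product of $\de Y$ and the standard Gaussian measure on $H$. With $\varphi$ the density of $\cN(0,\Delta)$, the density of a sample given $V$ is
\[
\rho_V(\omega)=\varphi(y-F(\bar z+Vx)).
\]
Define $\Theta_k(y,z)=\sum_lU_{kl}\,\partial_{z_l}[\varphi(y-F(z))]$. Since $UV=V$, at $z=\bar z+Vx$ we have
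\begin{equation}\label{eq:grad}
\nabla_x\rho_V=\sum_l\Theta_l\,v_l,\qquad \ip{v_k}{\nabla_x\rho_V}=\Theta_k .
\end{equation}

\subsection{Expansion of the likelihood}
Set $\mathsf w(Y)=(\E_x\rho_V^{-2})^{1/2}$, where $\E_x$ is the Gaussian average. This weight does not depend on $V$, because $Vx\sim\cN(0,U)$. Since $\varphi$ is bounded and $(y-F)^2\le\frac32y^2+3F^2$,
\begin{equation}\label{eq:weight}
c\le\mathsf w(Y)\le Ce^{3y^2/(4\Delta)}\,\mathsf e(\bar z),\qquad \mathsf e(\bar z)^2:=\E[e^{3F^2/\Delta}\mid\bar z].
\end{equation}
Gaussian concentration gives $\E\,\mathsf e^2\le2$, as $\varepsilon$ is small. Define $\|h\|_*^2=\int h^2\,\mathsf w\,\de\omega$, and put $q=K^{-\nu}/24$.

An \emph{expansion} of a function $\Theta(y,z)$ is a family of functions $h_{\mathbf k}(Y)$, independent of $V$, with the following property. For every $N$, the degree-$N$ Hermite component of $x\mapsto\Theta(y,\bar z+Vx)$ equals $\sum_{|\mathbf k|=N}h_{\mathbf k}(Y)\ip{\He_N(x)}{v_{\mathbf k}}$. The \emph{cost} of the expansion is
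\[
\sum_{\mathbf k}(6q)^{|\mathbf k|/2}\sqrt{|\mathbf k|!}\;\|h_{\mathbf k}\|_* .
\]
Expansions can be added, and the cost is subadditive.

\begin{lemma}\label{lem:cost}
Each $\Theta_k$ has an expansion of cost at most $\Gamma:=CK^{-(\theta+\nu)/2}$.
\end{lemma}
\begin{proof}
Let $\partial^U_k=\sum_lU_{kl}\partial_l$. Taylor's formula for $\varphi'$ gives
\begin{equation}\label{eq:taylor}
\Theta_k=\sum_{s=1}^S\frac{(-1)^s}{s!}\varphi^{(s)}(y)\,\partial^U_k(F^s)+\mathcal E,\qquad
|\mathcal E|\le\varepsilon|F|^S\sup_{0\le t\le1}|\varphi^{(S+1)}(y-tF)| .
\end{equation}

\emph{Step 1: the remainder.} The square of the supremum is at most $C\exp(-4y^2/(5\Delta)+8F^2/\Delta)$. By \eqref{eq:weight}, H\"older's inequality and Gaussian concentration, $\|\mathcal E\|_*\le C\varepsilon^S$.

The vector $Vx$ is a standard Gaussian in the range of $U$. Expand $\mathcal E$ in its Hermite tensors, and let $h_{\mathbf k}(Y)$ be the entries, in $(\R^K)^{\otimes N}$, of the symmetric coefficient tensors. This is an expansion, and Parseval's identity gives $N!\sum_{|\mathbf k|=N}\|h_{\mathbf k}\|_*^2\le\|\mathcal E\|_*^2$. By Cauchy--Schwarz and $6qK\le1/4$, its cost is at most
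\[
\sum_N(6qK)^{N/2}\|\mathcal E\|_*\le C\varepsilon^S\le CK^{-(\theta+\nu)/2}.
\]

\emph{Step 2: reduction to power series.} For a power series $\mathcal G(u)=\sum_{\mathbf j}G_{\mathbf j}u^{\mathbf j}$ over multi-indices $\mathbf j$, define
\[
[\mathcal G]_\varrho=\sum_{\mathbf j}|G_{\mathbf j}|\sqrt{|\mathbf j|!}\,\varrho^{|\mathbf j|}.
\]
The inequality $(N_1+\dots+N_s)!\le s^{\sum N_i}\prod N_i!$ gives
\begin{equation}\label{eq:prod}
[\mathcal G_1\cdots\mathcal G_s]_\varrho\le\prod_i[\mathcal G_i]_{\sqrt s\varrho}.
\end{equation}
If $G=\sum_{\mathbf j}G_{\mathbf j}\He_{\mathbf j}\in L^2(\cN(0,I_K))$, then $\mathcal G(u)=\E\,G(z+u)$ has coefficients $G_{\mathbf j}$. We claim that for $s\le S$, the function $\varphi^{(s)}(y)G(z)$ has an expansion of cost at most $C[\mathcal G]_\varrho$, where
\[
\varrho=\sqrt{6q}+\sqrt{3\bar q}\le CK^{-\nu/2}.
\]
By subadditivity it suffices to treat $G=\He_{\mathbf j}$, which is a Wick product ${:}z_{k_1}\cdots z_{k_N}{:}$ with $N=|\mathbf j|$. Since $\bar z$ and $x$ are independent,
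\[
{:}z_{k_1}\cdots z_{k_N}{:}\;=\sum_{I\subset[N]}Q_I(\bar z)\,\ip{\He_{|I|}(x)}{v_{\mathbf k_I}},\qquad Q_I={:}\prod_{i\notin I}\bar z_{k_i}{:}\,.
\]
With $j=N-|I|$ we have $\E Q_I^2\le j!\,\bar q^j$. By \eqref{eq:weight} and hypercontractivity,
\[
\|\varphi^{(s)}Q_I\|_*\le C\|Q_I\|_{L^4}\le C(3\bar q)^{j/2}\sqrt{j!}.
\]
Summing over $I$ gives cost at most $C\sqrt{N!}\,\varrho^N$, as claimed.

\emph{Step 3: cumulants.} The $\beta$-th cumulant of $F(z+u)$ is $\mathcal C_\beta(u)=\sum_la_l^\beta\kappa_\beta(u_l)$, and $\E F(z+u)^s$ is a fixed polynomial in $\mathcal C_1,\dots,\mathcal C_s$. The power series of $\partial_k^U(F^s)$ is therefore a fixed linear combination of products of at most $S$ factors. In each product, one factor is some $\partial^U_k\mathcal C_\beta$ and the others are cumulants $\mathcal C_{\beta'}$, with $\beta,\beta'\le S$.

The $N$-th Taylor coefficient of $\E g(z+u)^j$ is at most $\|g^j\|_{L^2}/\sqrt{N!}$ in absolute value. By \eqref{eq:prod}, $[\kappa_\beta]_{\varrho_0}$ and $[\kappa'_\beta]_{\varrho_0}$ are finite for a constant $\varrho_0>0$. Put $\varrho'=\sqrt S\varrho$, which is smaller than $\varrho_0$. As $\kappa_1(0)=0$,
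\[
[\mathcal C_1]_{\varrho'}\le CK^{1-\gamma}\varrho\le C,\qquad [\mathcal C_\beta]_{\varrho'}\le CK^{1-2\gamma}\le C\quad(\beta\ge2).
\]
The remaining factor is
\[
\partial_k^U\mathcal C_\beta=\kappa_\beta'(0)\,(Ua^\beta)_k+\sum_lU_{kl}\,a_l^\beta\,\big(\kappa'_\beta(u_l)-\kappa'_\beta(0)\big).
\]
If $P\ne0$, the first term vanishes. If $P=0$, it vanishes unless $\beta\ge\beta_1$, and it is then at most $CK^{-\gamma\beta_1}\le CK^{-(\theta+\nu)/2}$.

If the second term is non-zero, let $\ell\ge2$ be the first index with $\kappa_\beta^{(\ell)}(0)\ne0$. Then $\beta\ge\beta_\ell$. By \eqref{eq:lev} and \eqref{eq:theta}, the $[\cdot]_{\varrho'}$ norm of this term is at most
\[
CK^{-\gamma\beta_\ell}\varrho^{\ell-1}\le CK^{-(2\gamma\beta_\ell+(\ell-2)\nu+\nu)/2}\le CK^{-(\theta+\nu)/2}.
\]
Together with \eqref{eq:prod} and Step 2, this bounds the cost of every main term of \eqref{eq:taylor}.
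\end{proof}

\subsection{A divergence inequality}
The next lemma has the factor $\sqrt{r+D}$ where a direct use of Cauchy--Schwarz gives $\sqrt{rD}$. This is why the threshold on $\alpha$ does not deteriorate with the degree. We write $\E_\mu$ for the average over sample $\mu$ alone.

\begin{lemma}\label{lem:div}
Let $\omega_1,\dots,\omega_n$ be i.i.d. Let $\phi_{iJ}$, for $i\in[r]$ and $J$ in a finite set, be centered functions of one sample with $\E(\sum A_{iJ}\phi_{iJ})^2\le B^2\sum A_{iJ}^2$ for all $A$. Let $f_1,\dots,f_r$ be sums of square-integrable functions of at most $D$ samples each. Define
\[
(\mathsf Df)_J=\sum_{\mu,i}\E_\mu[\phi_{iJ}(\omega_\mu)f_i].
\]
Then $\|\mathsf Df\|_2\le B\sqrt{n(r+D)}\,\|f\|_2$.
\end{lemma}
\begin{proof}
Let $G=\mathsf Df$. It is also a sum of functions of at most $D$ samples, so its Hoeffding decomposition gives $\sum_\mu\|G-\E_\mu G\|_2^2\le D\|G\|_2^2$. The adjoint of $\mathsf D$ is
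\[
(\mathsf D^*G)_i=\sum_{\mu,J}\phi_{iJ}(\omega_\mu)\,\E_\mu G_J .
\]
Expand $\|\mathsf D^*G\|_2^2$ over pairs $(\mu,\mu')$. The terms with $\mu=\mu'$ contribute at most $B^2nr\|G\|_2^2$. A term with $\mu\ne\mu'$ equals
\[
\sum_{i,J,J'}\E\Big[\E_{\mu'}\big[\phi_{iJ'}(\omega_{\mu'})\,\E_\mu G_J\big]\cdot\E_\mu\big[\phi_{iJ}(\omega_\mu)\,\E_{\mu'}G_{J'}\big]\Big].
\]
By duality, the hypothesis gives $\sum_{i,J}(\E[\phi_{iJ}Q])^2\le B^2\,{\rm Var}(Q)$ for every function $Q$ of one sample. Using $ab\le(a^2+b^2)/2$, the displayed term is at most $\frac12B^2(\|G-\E_\mu G\|_2^2+\|G-\E_{\mu'}G\|_2^2)$. These terms sum to at most $B^2nD\|G\|_2^2$. Hence
\[
\|G\|_2^2=\E\ip f{\mathsf D^*G}\le B\sqrt{n(r+D)}\,\|f\|_2\|G\|_2 .\qedhere
\]
\end{proof}

Let $\cF_E$ be the space of tensor-valued finite sums $h(Y_I)M(x_I)e$ with $|I|\le D$, $\deg M\le E$ and $h$ of polynomial growth. Set $\cF_E=\{0\}$ for $E<0$. After our conditioning, a statistic of degree at most $D$ belongs to $\cF_D$.

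For $N\ge0$ and a function $h(Y)$ with $\|h\|_*<\infty$, define
\[
\mathsf R_{h,N}f=\sum_\mu\int h(Y_\mu)\,\He_{N+1}(x_\mu)\otimes f\;\de\omega_\mu .
\]
Let $\mathsf R^{\tr}_{h,N}f$ be the same tensor with the first slot of $\He_{N+1}$ contracted against the first slot of $f$. The integrals converge by Cauchy--Schwarz, because $1/\mathsf w\le\E_x\rho_V$ by Jensen's inequality. Neither operator depends on $V$. Both map $\cF_E$ to $\cF_{E-N-1}$, since $\He_{N+1}$ is orthogonal to polynomials of lower degree.

Given $V$, the tensor $\phi=h\,\He_{N+1}/\rho_V$ is centered under $\rho_V\,\de\omega$. By Cauchy--Schwarz in $x$ and hypercontractivity,
\[
\E\ip A\phi^2=\int h^2\,\E_x\frac{\ip A{\He_{N+1}}^2}{\rho_V}\,\de Y\le3^{N+1}(N+1)!\,\|h\|_*^2\|A\|^2 .
\]
Apply Lemma~\ref{lem:div} coordinatewise, with $r=d'$ for $\mathsf R^{\tr}$ and $r=1$ for $\mathsf R$, and average over $V$. Since $N+1\le2^N$,
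\begin{equation}\label{eq:R}
\max\big(\|\mathsf R_{h,N}f\|_2,\|\mathsf R^{\tr}_{h,N}f\|_2\big)\le\sqrt{3n(d'+D)}\;6^{N/2}\sqrt{N!}\,\|h\|_*\|f\|_2 .
\end{equation}

\subsection{Induction on the degree}
\begin{lemma}\label{lem:ind}
If $p+E\le D+\ls$ and $f\in\cF_E$ takes values in $H^{\otimes p}$, then $|\E\ip f{v_{\mathbf k}}|\le q^{p/2}\|f\|_2$ for all $\mathbf k\in[K]^p$.
\end{lemma}
\begin{proof}
We use induction on $E$, and for fixed $E$ on $p$. The cases $E<0$ and $p=0$ are trivial. Let $\mathsf M\le q^{-p/2}$ be the smallest constant such that $|\E\ip f{v_{\mathbf k}}|\le\mathsf Mq^{p/2}\|f\|_2$ for all such $f$ and $\mathbf k$. We must show that $\mathsf M\le1$.

Write $k=k_1$ and $v_{\mathbf k}=v_k\otimes\Xi$, and let $f_i$ be the slices of $f$ along its first slot, in an orthonormal basis $(e_i)$ of $H$. The joint law of $V$ and the data is unchanged if all $v_l$ and $x_\mu$ are rotated together, with the $Y_\mu$ fixed. Let $\mathcal L_{ij}$ be the generator that moves each of these vectors $h$ with velocity $h_je_i-h_ie_j$. Then
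\[
\sum_{i,j}\E\,\mathcal L_{ij}\big(v_{k,j}\ip{f_i}\Xi\big)=0 .
\]
The derivative can fall in three places.
\begin{itemize}[itemsep=1pt]
\item On $v_{k,j}$, it gives $-(d'-1)\ip f{v_{\mathbf k}}$.
\item On the factor $v_{k_s}$ of $\Xi$, it gives $U_{kk_s}\ip{\tr_{1s}f}{\Xi_{-s}}-\ip f{v_{\mathbf k^{(1s)}}}$. Here $\tr_{1s}$ contracts slots $1$ and $s$, $\Xi_{-s}$ omits that factor, and $\mathbf k^{(1s)}$ exchanges letters $1$ and $s$.
\item On $x_\mu$, we use Gaussian integration by parts,
\[
\E_x[\rho_V(x_j\partial_i-x_i\partial_j)Q]=\E_x[\partial_j\rho_V\,\partial_iQ-\partial_i\rho_V\,\partial_jQ],
\]
followed by \eqref{eq:grad}.
\end{itemize}
We obtain
\begin{align}
(d'-1)\,\E\ip f{v_{\mathbf k}}={}&\sum_{s=2}^p\E\Big[U_{kk_s}\ip{\tr_{1s}f}{\Xi_{-s}}-\ip f{v_{\mathbf k^{(1s)}}}\Big]\notag\\
&+\sum_\mu\E\int\Big[\Theta_k\ip{{\rm div}_{x_\mu}f}\Xi-\sum_l\Theta_l\ip{\nabla_{x_\mu}f}{v_k\otimes v_l\otimes\Xi}\Big]\de\omega_\mu .\label{eq:SD}
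\end{align}

Take $\|f\|_2=1$. The exchange terms contribute at most $(p-1)\mathsf Mq^{p/2}$.

For the trace terms, note that $\tr_{1s}\tr_{1t}^*$ equals $d'I$ if $s=t$, and is a permutation of slots otherwise. Thus $\sum_s\|\tr_{1s}f\|_2^2\le d'+p$. By induction on $p$, these terms contribute at most $\sqrt{p(d'+p)}\,q^{(p-2)/2}$.

In the second line of \eqref{eq:SD}, insert the expansions of Lemma~\ref{lem:cost} and use $\E_x[\nabla Q\otimes\He_N]=\E_x[Q\,\He_{N+1}]$. Only finitely many $N$ contribute. A term $h\ip{\He_N}{v_{\mathbf k'}}$ of $\Theta_k$ yields the correlation of $\mathsf R^{\tr}_{h,N}f$ with a product of $p-1+N$ hidden vectors. A term of $\Theta_l$ yields the correlation of $\mathsf R_{h,N}f$ with a product of $p+1+N$ hidden vectors. Both statistics lie in $\cF_{E-N-1}$, so order plus degree does not increase and the induction hypothesis applies. By \eqref{eq:R} and the definition of the cost, the second line is at most
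\[
\sqrt{3n(d'+D)}\;\Gamma\,\big(q^{(p-1)/2}+Kq^{(p+1)/2}\big).
\]

Take the supremum over $f$ and $\mathbf k$, and use $Kq\le1$:
\[
(d'-p)\,\mathsf M\le\frac{\sqrt{p(d'+p)}}q+2\sqrt{3n(d'+D)}\,\frac\Gamma{\sqrt q}
\le Cd\Big(\sqrt{DK^{2\nu}/d}+\sqrt{\alpha K^{-\theta}}\Big).
\]
If the constant $c$ in Theorem~\ref{thm:lower} is small, the right side is at most $d/4\le d'-p$.
\end{proof}

\paragraph{Conclusion.} Expand $w_k^{\otimes p}=(\bar w_k+v_k)^{\otimes p}$. In each term, contract $f$ with the revealed factors, which have norm at most $\sqrt{\bar q}$, and project its other slots onto $H$. Lemma~\ref{lem:ind} gives, conditionally,
\begin{equation}\label{eq:cond}
|\E\ip f{w_k^{\otimes p}}|\le(\sqrt{\bar q}+\sqrt q)^p\|f\|_2\le(C/K)^{p/2}\|f\|_2 .
\end{equation}
Averaging over the conditioning proves (a).

For (b), write $\E_x[f_\star\He_{\ls}]=\mathsf T_{\rm in}+\mathsf T_{\rm out}$, where $\mathsf T_{\rm in}=g_{\ls}\sum_{l\le K}a_lw_l^{\otimes\ls}$ comes from the block and $\mathsf T_{\rm out}$ is revealed. The statistic $f=\E_x[\hat f\,\He_{\ls}]-\mathsf T_{\rm out}$ belongs to $\cF_D$. Since $\ls\ge2$, \eqref{eq:cond} gives $|\E\ip f{\mathsf T_{\rm in}}|\le CK^{-\gamma}\|f\|_2$. By Bessel's inequality,
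\[
\ls!\,R(\hat f)\ge\E\|f-\mathsf T_{\rm in}\|^2\ge g_{\ls}^2\sum_{l\le K}a_l^2-C^2K^{-2\gamma}\ge cK^{1-2\gamma}.\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{Population quantities}
\begin{lemma}\label{lem:pop}
We have $b=\sum_kb_kw_k$ and $M_v=\sum_k\lambda_k(v)w_kw_k^\top$, with $|\lambda_k(v)|\le Ca_k$. If $\beta_1<\infty$, then $|b_k|\asymp a_k^{\beta_1}$. For every unit vector $e$ and every $2\le\ell\le\ls$ with $\beta_\ell<\infty$,
\begin{equation}\label{eq:interp}
\max_{j\in[L]}|\lambda_k(\delta je/L)|\ge c\,a_k^{\beta_\ell}\,|\ip e{w_k}|^{\ell-2}.
\end{equation}
\end{lemma}
\begin{proof}
The function
\[
\psi(t,u)=\log\E\,e^{itg(z)+uz-u^2/2}=\sum_{\beta\ge1}\kappa_\beta(u)\frac{(it)^\beta}{\beta!}
\]
is holomorphic near $0\in\mathbb C^2$. By independence of the indices, for small $h\in\mathbb C^d$,
\[
\E\,e^{i\delta y+h^\top x}=\exp\Big(-\tfrac12\Delta\delta^2+\tfrac12h^\top h+\sum_k\psi(\delta a_k,h^\top w_k)\Big).
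\]
Taking logarithmic derivatives in $h$ gives the stated form, with $b_k=\partial_u\psi(\delta a_k,0)$ and $\lambda_k(v)=\partial_u^2\psi(\delta a_k,i\ip v{w_k})$. The function $\psi_\ell(t)=\partial_u^\ell\psi(t,0)$ vanishes to order exactly $\beta_\ell$ at $0$, and $\psi(0,\cdot)=0$. This gives the bounds on $b_k$ and $\lambda_k$.

Put $t=\delta a_k$ and $s=\delta\ip e{w_k}$. For $\rho\in[0,1]$,
\[
\lambda_k(\delta\rho e)=\sum_{\ell=2}^{\ls}\frac{\psi_\ell(t)(is)^{\ell-2}}{(\ell-2)!}\rho^{\ell-2}+O(t|s|^{\ls-1}).
\]
The sum is a polynomial in $\rho$ of degree less than $L$. Its largest modulus at the nodes $j/L$ is therefore at least $c_L\sum_\ell|\psi_\ell(t)||s|^{\ell-2}$. The term $\ell=\ls$ is of order $t|s|^{\ls-2}$, so it absorbs the remainder when $\delta$ is small. This proves \eqref{eq:interp}.
\end{proof}

It follows that $A_tA_t^*=\sum_k\sigma_{t,k}^2w_kw_k^\top$, where
\[
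\sigma_{t,k}^2=\sum_{j<t}\varpi_{j,t}\Lambda_{j,k},\qquad\Lambda_{j,k}=\sum_{v\in\cP_j}\pi_v|\lambda_k(v)|^2 .
\]
The weights satisfy $\sum_{j<t}\varpi_{j,t}\le4$ and $\varpi_{t,t+1}\ge1/4$. They also satisfy $\varpi_{j,t}\ge\varpi_{j,s}\varpi_{s,t}$ for $j\le s\le t$, as one checks on the branches of the minimum. Hence
\begin{equation}\label{eq:mono}
\sigma_{t,k}^2\ge\varpi_{s,t}\,\sigma_{s,k}^2\quad(s\le t),\qquad\sigma_{t+1,k}^2\ge\tfrac14(\sigma_{t,k}^2+\Lambda_{t,k}).
\end{equation}

\subsection{Concentration}
For small $\delta$, we have $|\E\cT_v|\ge1-\frac12\E(\delta y+\ip vx)^2\ge\frac12$. Since $|\cT_v|=1$, the one-dimensional marginals of $\cT_vx$ and the bilinear forms of $\cT_v(xx^\top-I)$ are sub-exponential with absolute constants. Each batch is independent of the probes used with it. Bernstein's inequality, a net of the sphere and a union bound over the probes give, in every round,
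\begin{equation}\label{eq:op}
\|\hat b-b\|,\ \ \|\hat A_t-A_t\|_{\rm op},\ \ \|\hat A_t'-A_t\|_{\rm op}\ \le\ \tau_t .
\end{equation}
Here we used that the squared norm of the error on $A_t$ is at most $\sum\varpi_{j,t}\pi_v\|\hat M_v-M_v\|^2_{\rm op}$.

The second batch is also independent of $u$. Bernstein's inequality for fixed vectors therefore gives, for all $k\le m$ and all probes $v$,
\begin{equation}\label{eq:iso}
|w_k^\top(\hat b-b)|\le d^{-1/4},\qquad|w_k^\top(\hat M'_v-M_v)u_v|\le d^{-1/4}\|u_v\| .
\end{equation}
The events \eqref{eq:op} and \eqref{eq:iso} fail with total probability at most $Cd\alpha^Ce^{-c\sqrt d}$. We assume from now on that they hold.

By \eqref{eq:op}, $\|A_t^*h\|^2\le2\|\hat A_t^*h\|^2+2\tau_t^2\|h\|^2$ for every $h$. Therefore
\begin{equation}\label{eq:res}
(\tau_t^2+\hat A_t\hat A_t^*)^{-1}\preceq3\,(\tau_t^2+A_tA_t^*)^{-1}.
\end{equation}

\subsection{Propagation along the hierarchy}
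Let $K_t=\eta\,2^{t/\theta}$, where $\eta\le1/e$ is chosen below. We prove by induction that
\begin{equation}\tag{$I_t$}
\sigma_{t,k}\ge\tau_t\qquad\text{for all }k\le\min(K_t,m).
\end{equation}
The statement $(I_0)$ is empty. We first record a consequence of these statements. For $\zeta>1$, put
\[
\Sigma_t(\zeta)=\sum_{k\le m}k^{-\zeta}\frac{\tau_t^2}{\tau_t^2+\sigma_{t,k}^2}.
\]
Assume $(I_s)$ for all $s\le t$, and $K_t\ge1/2$. If $K_{s-1}<k\le K_s$ with $s\le t$, then \eqref{eq:mono} gives
\begin{equation}\label{eq:ratio}
\tau_t^2/\sigma_{t,k}^2\le(K_s/K_t)^\theta\,(1+\min(s,t-s))^2 .
\end{equation}
Summing over these blocks and over $k>K_t$,
\[
\Sigma_t(\zeta)\le CK_t^{1-\zeta}+CK_t^{-\theta}\sum_{s\le t:\,K_s\ge1}K_s^{\theta+1-\zeta}(1+\min(s,t-s))^2 .
\]
The last sum starts at $s=O(\log(1/\eta))$. Unless $\zeta=\theta+1$, its terms decay geometrically away from one end. Thus, with $C$ independent of $\eta$,
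\begin{equation}\label{eq:sum}
\Sigma_t(\zeta)\le C\begin{cases}K_t^{1-\zeta},&\zeta<\theta+1,\\ K_t^{-\theta}\log^3\alpha,&\zeta=\theta+1,\\ K_t^{-\theta}\log^2(1/\eta),&\zeta>\theta+1.\end{cases}
\end{equation}

Now let $k\le\min(K_{t+1},m)$, so that $K_t\ge1/2$. If $\sigma_{t,k}\ge2\tau_t$, then $\sigma_{t+1,k}\ge\tau_{t+1}$ by \eqref{eq:mono}. We may therefore assume $\sigma_{t,k}<2\tau_t$. Again by \eqref{eq:mono}, it suffices to prove
\begin{equation}\label{eq:goal}
\Lambda_{t,k}\ge4\tau_t^2=4C_0^2\,\eta^\theta K_t^{-\theta}.
\end{equation}
Let $\ell\le\ls$ attain the minimum in \eqref{eq:theta}. If $\ell=2$, then \eqref{eq:interp} gives $\Lambda_{t,k}\ge cK_t^{-\theta}$ for any choice of directions $s_i$, and \eqref{eq:goal} holds for small $\eta$. Suppose that $\ell\ge3$, which forces $\beta_1<\infty$.

\emph{The new directions have small total norm.} Let $\mathcal R^2$ be the minimum of the ridge objective in round $t$. By \eqref{eq:res}, Lemma~\ref{lem:pop} and \eqref{eq:sum},
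\[
\mathcal R^2=\tau_t^2\,\hat b^*(\tau_t^2+\hat A_t\hat A_t^*)^{-1}\hat b\le6\tau_t^2+C\,\Sigma_t(2\gamma\beta_1)\le C\,\mathsf L\,K_t^{\nu-2\gamma\beta_1}.
\]
Here $\mathsf L=\log^3\alpha$ if $\gamma$ is critical, and $\mathsf L=\log^2(1/\eta)$ otherwise. By \eqref{eq:op}, $\|r\|\le\|\hat b-\hat A_tu\|+2\tau_t\|u\|\le\sqrt5\,\mathcal R$. Hence
\begin{equation}\label{eq:norms}
\sum_i\|s_i\|^2=\|r\|^2+\tau_t^2\|u\|^2\le6\mathcal R^2 .
\end{equation}

\emph{They retain the coordinate $b_k$.} We have $\|u\|\le\|\hat b\|/\tau_t\le C\sqrt\alpha$. By \eqref{eq:iso},
\[
|b_k-w_k^\top r-w_k^\top A_tu|\le d^{-1/4}(1+2\|u\|)\le|b_k|/2 ,
\]
because $|b_k|\ge c\alpha^{-\gamma\beta_1}$ and $\alpha\le d^{\,c}$. By Cauchy--Schwarz and $\sigma_{t,k}<2\tau_t$,
\[
|w_k^\top A_tu|^2\le4\sum_v|w_k^\top\tau_tu_v|^2 .
\]
So if the regression removes $b_k$ from the residual, this coordinate appears in the regression coefficients instead. In either case,
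\begin{equation}\label{eq:coord}
\sum_i\ip{w_k}{s_i}^2\ge|b_k|^2/20\ge cK_t^{-2\gamma\beta_1}.
\end{equation}

\emph{They expose feature $k$.} Average over $i$ with weights proportional to $\|s_i\|^2$. By \eqref{eq:norms} and \eqref{eq:coord}, the mean of $\ip{w_k}{s_i/\|s_i\|}^2$ is at least $cK_t^{-\nu}/\mathsf L$. Jensen's inequality and \eqref{eq:interp} give
\[
\Lambda_{t,k}\ge c\,K_t^{-2\gamma\beta_\ell}\big(K_t^{-\nu}/\mathsf L\big)^{\ell-2}=c\,\mathsf L^{2-\ell}K_t^{-\theta}.
\]
This implies \eqref{eq:goal} as soon as $\eta^\theta\mathsf L^{\ell-2}\le c$. We take $\eta$ to be a small constant, or $\eta=\log^{-C}\alpha$ if $\gamma$ is critical. The induction is complete.

\paragraph{Conclusion.} Since $\sigma_{T,k}\le Ca_k$, Weyl's inequality shows that $\hat A_T$ has at most $C\alpha^{1/(2\gamma)}\le\alpha$ singular values above $2\tau_T$. All of them are kept, and the bound on $\dim\hat V$ follows. For a real vector $h=\sum_kh_kw_k$, \eqref{eq:res} gives
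\[
\|\Pi^\perp h\|^2\le5\tau_T^2\,h^\top(\tau_T^2+\hat A_T\hat A_T^*)^{-1}h\le15\sum_kh_k^2\,\frac{\tau_T^2}{\tau_T^2+\sigma_{T,k}^2}.
\]
By \eqref{eq:ratio}, the last fraction is at most $C(k/K_T)^{\theta/2}$ for $k\le K_T$, and this bound is trivial for $k>K_T$. As $K_T\asymp\eta\alpha^{1/\theta}$, we obtain \eqref{eq:up1}. For $h=\nabla f_\star(x)$ we have $|h_k|\le Ca_k$. The right side is then at most $C\Sigma_T(2\gamma)\le CK_T^{1-2\gamma}$, by the first case of \eqref{eq:sum}. This is \eqref{eq:up2}.\hfill$\square$

\section{Proof of Proposition~\ref{prop:bayes} and Theorem~\ref{thm:main}}\label{app:main}
\subsection{Bayes risk}
Put $K=\min(m,\lfloor\alpha^{1/(2\gamma)}\rfloor)$.

\paragraph{Lower bound.} Let $\epsilon^2=c_1/\alpha$ with $c_1$ small, so that $\epsilon_k:=\epsilon/a_k\le1/2$ for $k\le K$. Draw a uniform orthonormal family $(e_1,\dots,e_m,u_1,\dots,u_K)$. Set $w_k=(1-\epsilon_k^2)^{1/2}e_k+\epsilon_ku_k$ for $k\le K$, and $w_k=e_k$ otherwise. This family has the required uniform law. Reveal the $e_k$.

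The differences $g(\ip{w_k}x)-g(\ip{e_k}x)$ are independent and centered. The Kullback--Leibler divergence from the law of the data to the law with directions $e_k$ is thus at most $CnK\epsilon^2=Cc_1Kd$. This bounds the mutual information between the data and $\mathbf u=(u_k)_{k\le K}$.

A linear form $\ip B{\mathbf u}$ of a uniform frame in dimension $d-m\ge d/2$ is sub-Gaussian with variance proxy $C\|B\|_{\rm F}^2/d$. The posterior mean $\hat{\mathbf u}$ satisfies $\|\hat{\mathbf u}\|_{\rm F}^2\le K$. The Donsker--Varadhan inequality then gives $\E\ip{\hat{\mathbf u}}{\mathbf u}\le C\sqrt{c_1}K\le K/2$. So every estimator of $\mathbf u$ has mean squared error at least $K/2$.

Let $x_\perp$ be the part of $x$ orthogonal to all the $e_k$. For $k\le K$,
\[
\E_x[f_\star\,\He_{\ls-1}(\ip{e_k}x)\,x_\perp]=g_{\ls}(1-\epsilon_k^2)^{(\ls-1)/2}\,\epsilon\,u_k .
\]
Bessel's inequality yields $R_{\rm Bayes}\ge c\epsilon^2K\ge cK/\alpha$.

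\paragraph{Upper bound.} Consider the functions $\sum_{k\le K}a_kg(\ip{w_k'}x)$, with each $w'_k$ in a $1/\alpha$-net of the sphere. This class has log-cardinality at most $CKd\log\alpha$. It contains a function at squared distance at most $CK/\alpha^2+\sum_{K<k\le m}a_k^2\le CK/\alpha$ from $f_\star$.

Clip these functions and the labels at $M=C\sqrt{\log\alpha}$. Since $y$ and $f_\star$ are sub-Gaussian, this adds $O(1/\alpha)$ to the squared errors, up to constant factors. For labels and a finite class $\mathcal H$ bounded by $M$, least squares has error at most twice the best error in $\mathcal H$, plus $CM^2(1+\log|\mathcal H|)/n$ \citep[Theorem~7.1]{gyorfi}. Hence $R_{\rm Bayes}\le CK\log^2\alpha/\alpha$.\hfill$\square$

\subsection{Lower bound in Theorem~\ref{thm:main}}
If $\alpha\le cm^\theta$, apply Theorem~\ref{thm:lower}(b) with $K=\lceil C\alpha^{1/\theta}\rceil\le m/2$. If $\alpha\ge Cm^\theta$, then $m\le\alpha^{1/(2\gamma)}$ because $\theta\ge2\gamma$, and Proposition~\ref{prop:bayes} applies.\hfill$\square$

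\subsection{Upper bound in Theorem~\ref{thm:main}}
The cascade uses at most $3\cdot2^Td$ samples. Two batches of size $N=2^Td\ge n/10$ remain.

\paragraph{The predictor.} Let $\mathbf h(x)\in\R^J$ list the normalized Hermite polynomials of degree less than $L$ in orthonormal coordinates of $\hat V$. On the first batch, compute the average $\hat Z$ of $y\,(\Pi^\perp x)\,\mathbf h(x)^\top$. Let $\hat V_+=\hat V+{\rm range}(\hat Z)$, and let $\Pi_+^\perp$ project onto its orthogonal complement. On the second batch, estimate by empirical averages the Hermite coefficients of $y$ on $\hat V_+$, up to degree $\lceil\alpha\rceil$. Let $\hat f$ be the resulting polynomial.

Both $J$ and $\dim\hat V_+$ are bounded in terms of $\alpha$, so the total running time is $O_\alpha(d^3)$. Conditionally on $\hat V_+$,
\begin{equation}\label{eq:read}
R(\hat f)\le\E_x\|\Pi_+^\perp\nabla f_\star\|^2+\frac{\E_x\|\nabla f_\star\|^2}\alpha+O_\alpha(1/d).
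\end{equation}
The first term bounds the error of conditioning on $\hat V_+$, by the Gaussian Poincar\'e inequality. The second bounds the Hermite tail. The third is the variance of the estimated coefficients. Since $\|\nabla f_\star\|\le C$, events whose probability vanishes as $d\to\infty$ are negligible.

\paragraph{The regime $\alpha\le cm^\theta$.} As $\hat V\subset\hat V_+$, the claim follows from \eqref{eq:read} and \eqref{eq:up2}.

\paragraph{The regime $\alpha\ge Cm^\theta$.} Let $Q$ be the Gram matrix of the projections of $w_1,\dots,w_m$ onto $\hat V$. By \eqref{eq:up1}, $Q\succeq I/2$. Gaussian integration by parts gives
\[
Z:=\E\hat Z=\sum_ka_k\,\Pi^\perp w_k\,\chi_k^\top,\qquad\chi_k=\E[g'(\ip{w_k}x)\,\mathbf h(x)],\qquad\ip{\chi_k}{\chi_l}=\sum_{j<L}\frac{g_{j+1}^2}{j!}Q_{kl}^j .
\]
By the Schur product theorem, each term of the last sum is a positive semidefinite matrix, and the term $j=\ls-1$ is at least $cI$. Since $\Pi_+^\perp\hat Z=0$, the matrix with columns $a_k\Pi^\perp_+w_k$ has operator norm at most $C\|\Pi_+^\perp Z\|_{\rm op}\le C\|\hat Z-Z\|_{\rm op}$. Therefore
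\[
\|\Pi_+^\perp\nabla f_\star\|^2\le Cm\,\|\hat Z-Z\|_{\rm op}^2 .
\]

It remains to bound this operator norm. For a unit vector $e\in\R^J$, the vector $(\hat Z-Z)e$ is an average of $N$ independent centered vectors. By H\"older's inequality and hypercontractivity, these have covariance at most $CI$ and fourth moment at most $Cd^2$. Hence $\|(\hat Z-Z)e\|^2$ has mean at most $Cd/N$ and variance at most $Cd^2/N^3+Cd/N^2\le C/d$. A $1/2$-net of the unit sphere of $\R^J$ has size bounded in terms of $\alpha$. Chebyshev's inequality then gives $\|\hat Z-Z\|_{\rm op}^2\le C/\alpha$ with probability tending to one. By \eqref{eq:read}, $R(\hat f)\le Cm/\alpha$ for $d\ge d_0(\alpha)$.

If $\gamma$ is critical, the same argument applies with the logarithmic versions of \eqref{eq:up1} and \eqref{eq:up2}.\hfill$\square$

\end{document}
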